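\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Memory Needed by Surrogate Function Design in Online Resource Allocation with Convex Procurement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard method for online resource allocation with a procurement cost is to run the greedy primal-dual algorithm on a convex surrogate of that cost. For separable costs, a well-chosen surrogate is known to be as good as any online algorithm. We ask what the surrogate must remember for this to hold for all convex increasing costs on $D$ resources, including those whose gradient is not increasing.

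We first show that the cumulative allocation is not enough. There are differentiable costs, homogeneous of degree two, on which an explicit algorithm has competitive ratio $O_\epsilon(1)$, while every deterministic choice of surrogate based on time and cumulative allocation has ratio $\Omega_\epsilon(D^{1/2-\epsilon})$. If $N$ linear coefficients of the surrogate may be retuned online, the same separation holds with $\Omega_\epsilon((D/N)^{1/3-\epsilon})$.

We then show that one more number per resource is enough. For every convex increasing cost, a surrogate that also depends on the highest past price of each resource matches the guarantee of any randomized online algorithm exactly. This surrogate is defined by a minimax problem and is not claimed to be efficiently computable. Consequently, when an additive constant is allowed, $\Theta(D)$ tunable coefficients are necessary in the worst case, and always sufficient, for deterministic function design to be within a constant factor of optimal.
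\end{abstract}

\section{Introduction}

A seller offers $D$ divisible resources to $T$ customers who arrive one at a time. Customer $t$ has a concave payment function $v_t$ and receives a bundle $x_t\in[0,1]^D$, which cannot be revised later. The seller pays a known convex cost $f$ for everything allocated and is compared with the offline optimum
\begin{equation}\label{eq:P}
P^\star=\max_{x_1,\dots,x_T\in[0,1]^D}\ \sum_{t=1}^T v_t(x_t)-f\Big(\sum_{t=1}^T x_t\Big).\tag{P}
\end{equation}

Ray, Sadeghi, Ratliff and Fazel \cite{RSRF}, following Eghbali and Fazel \cite{EF}, treat this as a problem of \emph{function design}. The algorithm is always the greedy one, and the only choice is the surrogate $f_s$ that replaces $f$ in it. If $f_s$ has an increasing gradient, they show that greedy earns a $1/\alpha$ fraction of $P^\star$ whenever
\begin{equation}\label{eq:design}
f^*(\nabla f_s(u))\le\alpha\,\big(f_s(u)-f(u)\big)\qquad\text{for all }u.
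\end{equation}
For convex polynomials of degree $\tau\ge2$ with non-negative coefficients they obtain $\alpha=\tau^{\tau/(\tau-1)}$. For other costs they optimize the coefficients of $f_s=\sum_{i=1}^Na_ig_i$. They leave open the use of richer classes of surrogates and costs, and the best choice of the functions $g_i$.

Behind these questions is a more basic one: \emph{is anything lost by designing a function instead of an algorithm?} For separable costs nothing is lost. Huang and Kim \cite{HK} proved that prices depending only on the amounts sold attain the optimal ratio of the fractional problem. Earlier guarantees for non-separable costs \cite{CHK,ABC,RSRF} assume an increasing gradient. This excludes economies of scope, where procuring one resource makes another cheaper.

We answer the question for the class of all convex increasing costs. A fixed surrogate can lose a polynomial factor, however it is designed. A surrogate indexed by the highest past prices loses nothing.

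\subsection{Contributions}
Write $\tau'=\tau/(\tau-1)$. Throughout, surrogates are convex and increasing, they are chosen deterministically before the current customer is seen, and ties are broken so that no unwanted resource is handed out.
\begin{itemize}
\item \textbf{Memoryless design can fail polynomially} (Theorem \ref{thm:memoryless}). For every $\tau>1$ and $\epsilon>0$ we give differentiable convex costs, homogeneous of degree $\tau$, on which an explicit algorithm has constant ratio. On these costs, every surrogate that depends only on time and cumulative allocation has ratio $\Omega(D^{\tau'/4-\epsilon})$. The costs model purchases from $n$ suppliers and do not have increasing gradient. In terms of $n$ we prove a lower bound $\Omega(n^{\tau'-\epsilon})$, which nearly matches an upper bound $O(n^{\tau'})$.
\item \textbf{Retuning a few coefficients does not repair it} (Theorem \ref{thm:parameters}). Let the coefficients of $N$ differentiable basis functions be arbitrary functions of the past. There are still costs with constant optimal ratio on which the ratio is $\Omega((D/N)^{\tau'/6-\epsilon})$ for every choice of basis.
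\item \textbf{Record prices repair it exactly} (Theorem \ref{thm:universal}). For every convex increasing cost, any guarantee of a randomized online algorithm is also achieved by greedy with a jointly convex surrogate $\Phi(u,m)$. Here $u$ is the cumulative allocation and $m$ lists the highest past prices. Posting $m$ as item prices costs an arbitrarily small increase in the ratio and an additive constant (Theorem \ref{thm:posted}).
\end{itemize}
The lower bounds allow any additive constant and a known horizon. Their implicit constants depend only on $\tau$ and $\epsilon$.

\subsection{Organization}
After an example, Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the classes of designs. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:design} constructs the optimal surrogate, and Section \ref{sec:posted} turns it into posted prices. Section \ref{sec:related} discusses earlier work.

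\subsection{A Motivating Example}
Let the resources be the edges of a large complete bipartite graph and let the suppliers be its vertices. One unit of capacity at a vertex supplies one unit of every incident edge. The cost is the square of the least total capacity needed.

An adversary picks a secret left vertex and requests one random edge per round. With probability $1/b$, the left endpoint of this edge is the secret vertex. In that case the adversary next requests all other edges at the right endpoint. Once these are sold, the cumulative allocation shows a full star and no longer shows which of its edges came first.

After $b^2$ rounds the ordinary edges contain a large matching. A matching is expensive to supply, so these edges need high prices. The roughly $b$ secret edges share one supplier, so high prices on them turn away very profitable demand. A seller who sees only the cumulative allocation cannot tell the two kinds apart. Section \ref{sec:lower} proves a smoothed and iterated version of this argument.

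\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors and the maximum $u\vee w$ are coordinatewise, and ``increasing'' means non-decreasing. We write $[k]=\{1,\dots,k\}$, $\one_A$ for the indicator vector of a set $A$, and $q'=q/(q-1)$.

We extend a convex increasing function $g:\R_+^D\to\R$ to $\R^D$ by $g(u)=g(u\vee0)$. The extension is finite, convex and increasing. It is therefore continuous, and its subdifferential $\partial g(u)$ is a non-empty compact convex subset of $\R_+^D$. For $\lambda\ge0$, the conjugate is $g^*(\lambda)=\sup_{u\ge0}\lambda^\top u-g(u)$.

We use two standard facts.
\begin{enumerate}
\item[(F1)] If $q$ ranges over a subspace of $\R^M$ of dimension at most $k$, where $1\le k\le M$, then there are at most $(eM/k)^k$ distinct sets $\{c:q_c>0\}$ \cite{Dud,Sau}.
\item[(F2)] A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
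\end{enumerate}

\section{Problem Statement}\label{sec:problem}

\begin{assumption}\label{as:main}
Each $v_t:\R_+^D\to\R_+$ is concave, differentiable and increasing, with $v_t(0)=0$. The cost $f:\R_+^D\to\R_+$ is convex and increasing, with $f(0)=0$.
\end{assumption}
This is the model of \cite{RSRF}, except that $f$ need not be differentiable or have an increasing gradient.

\subsection{Performance Metric}
\begin{definition}
Let $\alpha\ge1$ and $\beta\ge0$. An online algorithm is $(\alpha,\beta)$-competitive if its objective value satisfies $\E[\ALG]\ge P^\star/\alpha-\beta$ for every $T$ and every fixed sequence $v_1,\dots,v_T$. The algorithm may be told $T$ in advance.
\end{definition}
We call $\alpha$ the ratio. It is the reciprocal of the ratio in \cite{RSRF}.

\subsection{Primal-Dual Algorithm}
\begin{quote}
\textbf{Algorithm 1 (greedy with surrogates).} Set $u_0=0$. For $t=1,\dots,T$:
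\begin{enumerate}
\item Choose a convex increasing surrogate $\phi_t:\R_+^D\to\R$.
\item Receive $v_t$ and allocate $x_t\in\argmax_{x\in[0,1]^D}\,v_t(x)-\phi_t(u_{t-1}+x)$.
\item Set $u_t=u_{t-1}+x_t$.
\end{enumerate}
\end{quote}
Ties may be broken in any way that is \emph{free of waste}: no $x\le x_t$ other than $x_t$ may have $v_t(x)=v_t(x_t)$. A maximizer with the least coordinate sum always qualifies.

By the sum rule for subdifferentials, there is a dual variable $\lambda_t\in\partial\phi_t(u_t)$ such that
\begin{equation}\label{eq:demand}
x_t\in\argmax_{x\in[0,1]^D}\ v_t(x)-\lambda_t^\top x.
\end{equation}
We call $\lambda_t$ the price vector. A \emph{design} is a deterministic rule that chooses $\phi_t$ from $T$ and the past.

\begin{definition}
A design is \emph{memoryless} if $\phi_t$ is determined by $(T,t,u_{t-1})$. It is an \emph{$N$-parameter design} if $\phi_t$ lies in a union of at most $2^N$ linear spaces of differentiable functions, where each space has dimension at most $N$ and the spaces are determined by $(T,t,u_{t-1})$. The choice within this union may depend on the whole past.
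\end{definition}
Both algorithms of \cite{RSRF} are memoryless designs, whatever surrogate they use. The $N$-parameter designs include $\phi_t=\sum_{i=1}^Na_{t,i}g_i$ with arbitrary history-dependent real coefficients. They also include switching among $2^N$ differentiable surrogates.

All our upper bounds use the following standard form of weak duality.

\begin{lemma}\label{lem:duality}
Suppose that \eqref{eq:demand} holds with $0\le\lambda_t\le m$ for all $t$, and that
\[
\sum_t\lambda_t^\top x_t-f(u_T)\ge f^*(m)/\alpha-\beta .
\]
Then $\ALG\ge P^\star/\alpha-\beta$.
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_t(v_t(x_t)-\lambda_t^\top x_t)$, which is non-negative by \eqref{eq:demand}. Any feasible $y_1,\dots,y_T$ satisfy $\sum_tv_t(y_t)\le\Sigma+m^\top\sum_ty_t$. Hence $P^\star\le\Sigma+f^*(m)$, while $\ALG\ge\Sigma+f^*(m)/\alpha-\beta$.
\end{proof}

\section{Competitive Ratio Analysis for Designs with Limited Memory}\label{sec:lower}

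\subsection{Supplier Costs}
Fix exponents $1<s\le\tau\le r<\infty$. Supplier $j\in[n]$ carries a \emph{catalog} $S_j\subseteq[D]$, and the catalogs cover $[D]$. The \emph{supplier cost} of degree $\tau$ is $f(u)=\|u\|^\tau$, where
\[
\|u\|=\min\Big\{\Big(\sum_{j=1}^n\|z_j\|_r^s\Big)^{1/s}:\ \sum_{j=1}^nz_j=u,\ \operatorname{supp}z_j\subseteq S_j\Big\}.
\]
The motivating example corresponds to the limit $s\to1$, $r\to\infty$. The dual of this quotient norm and the conjugate of $f$ are
\begin{equation}\label{eq:dualnorm}
\|\lambda\|_*=\Big(\sum_{j=1}^n\big\|\lambda|_{S_j}\big\|_{r'}^{s'}\Big)^{1/s'},\qquad f^*(\lambda)=(\tau-1)\big(\|\lambda\|_*/\tau\big)^{\tau'}.
\end{equation}
The dual norm is strictly convex and depends only on the absolute values of the entries. Thus $f$ is differentiable and satisfies Assumption \ref{as:main}.

These costs are easy for a seller who remembers what was bought from each supplier.

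\begin{lemma}\label{lem:easy}
Let $\alpha_0=\tau^{\tau'}\big(\frac{r-1}{s-1}\big)^{\tau'/r'}$. Every supplier cost admits a deterministic $(\alpha_0,0)$-competitive algorithm that solves one convex program in $\sum_j|S_j|$ variables per customer. Moreover, Algorithm 1 with the fixed surrogate $\tau n^{\tau/s}\|u\|_r^\tau$ is $(\alpha_0n^{\tau'},0)$-competitive.
\end{lemma}
The proof is in Appendix \ref{app:easy}. The constant $\alpha_0$ does not depend on $D$, $n$ or the catalogs.

\subsection{A Sales Path That Hides Its History}
Fix integers $\ell,b\ge2$ and $M\ge1$, and put
\[
L=b^\ell,\qquad k=2\ell L,\qquad \omega=k^{(\ell-1)/r}.
\]
The resources are the pairs $(c,a)\in[M]\times[k]^\ell$. We call $c$ the \emph{block} and $a$ the \emph{address}. For each $(c,j,y)\in[M]\times[\ell]\times[k]$ there is a supplier with catalog $\{(c,a):a_j=y\}$. Thus $D=Mk^\ell$ and $n=M\ell k$, and every resource has $\ell$ suppliers. Each catalog has $k^{\ell-1}$ elements, so
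\begin{equation}\label{eq:cover}
\|\one_A\|\le\nu^{1/s}\omega\qquad\text{if $A$ is covered by $\nu$ catalogs.}
\end{equation}

For an address $a$ in a given block, let $B_j(a)$ be the set of resources of that block whose addresses agree with $a$ in positions $j,\dots,\ell$. Then $B_1(a)\subseteq\dots\subseteq B_\ell(a)$. Put $B_0(a)=\emptyset$.

For each block, draw the following variables, all independently:
\begin{itemize}
\item a \emph{secret} $\sigma$ and addresses $\xi^1,\dots,\xi^L$, uniform on $[k]^\ell$;
\item depths $J_1,\dots,J_L\in[\ell+1]$ with $\Pr[J_i\ge j]=b^{1-j}$ for $j\in[\ell+1]$.
\end{itemize}
Define
\[
a^i=(\sigma_1,\dots,\sigma_{J_i-1},\xi^i_{J_i},\dots,\xi^i_\ell).
\]
Time is divided into phases $(i,j)\in[L]\times[\ell]$, taken in lexicographic order. We call $i$ the round. A block \emph{stops} after the first round $i$ with $J_i=\ell+1$. It is \emph{active} in phase $(i,j)$ if it has not stopped before round $i$ and $J_i\ge j$. An active block is \emph{marked} if $J_i>j$.

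In phase $(i,j)$, an active block \emph{fills} those resources of $B_j(a^i)$ that have not been filled before. An inactive block fills nothing. The filled sets are therefore disjoint. The set filled by block $c$ in phase $(i,j)$ lies in the catalog $(c,j,a^i_j)$, and $a^i_j=\sigma_j$ if the block is marked.

Let $U$ be the set of all resources that are ever filled, and let $W\subseteq U$ be those filled by marked blocks. Since $W$ is covered by $M\ell$ catalogs,
\begin{equation}\label{eq:W}
\|\one_W\|\le\ell M^{1/s}\omega .
\end{equation}

The \emph{view} of a phase consists of the set filled before it, the set filled during it, and the set of active blocks.

\begin{lemma}\label{lem:hidden}
Given the view of a phase, the active blocks are marked independently, each with probability $1/b$.
\end{lemma}
\begin{proof}
Blocks are independent, so it suffices to treat one block in a phase $(i,j)$. Let $\mathcal H=(J_{i'},\xi^{i'})_{i'<i}$. This is independent of $(\sigma,\xi^i,J_i)$ and determines whether the block has stopped. Given $\mathcal H$ and $J_i$, the address $a^i$ is uniform on $[k]^\ell$. Hence $J_i$ is independent of $(\mathcal H,a^i)$.

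Suppose the block is active. In each earlier round $i'$, the largest set used was $B_{J_{i'}}(a^{i'})=B_{J_{i'}}(\xi^{i'})$. So the set filled before the phase is
\[
B_{j-1}(a^i)\cup\bigcup_{i'<i}B_{J_{i'}}(\xi^{i'}),
\]
and the set filled during the phase is the rest of $B_j(a^i)$. Both are functions of $(\mathcal H,a^i)$. The conditional probability of a mark is therefore $\Pr[J_i>j\mid J_i\ge j]=1/b$.
\end{proof}

For a random vector $X$, write $\tn{X}=(\E\|X\|^\tau)^{1/\tau}$.

\begin{lemma}\label{lem:expensive}
$\tn{\one_U}\ge(ML)^{1/s}/(8\ell)$.
\end{lemma}
\begin{proof}
A block never stops with probability $(1-1/L)^L\ge1/4$. In that case $U$ contains its resources with addresses $\xi^1,\dots,\xi^L$. Call $\xi^i$ \emph{isolated} if it differs in every position from every other $\xi^{i'}$ of its block. This has probability at least $1-\ell L/k=1/2$ and is independent of the depths.

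Let $I\subseteq U$ be the set of isolated resources in blocks that never stop. Then $\E|I|\ge ML/8$. No catalog contains two elements of $I$, so $\|\one_I\|_*=(\ell|I|)^{1/s'}$. From $|I|=\one_I^\top\one_U\le\|\one_I\|_*\|\one_U\|$ we get $\|\one_U\|\ge|I|^{1/s}/\ell$. Since $\tau\ge s$, Jensen's inequality finishes the proof.
\end{proof}

\subsection{Forcing the Path}
Fix an $(\alpha,\beta)$-competitive design for this cost. Put $h=1/(9\alpha b)$. Choose an integer $K$ so large that $H=hK$ satisfies
\begin{equation}\label{eq:H}
H^\tau\tn{\one_U}^\tau\ge2(\beta+1).
\end{equation}
Each phase has $K$ customers, so $T=\ell LK$. Let $A_{t,c}$ be the set filled by block $c$ in the phase of customer $t$, and let $A_t=\bigcup_cA_{t,c}$. We choose the customers so that Algorithm 1 allocates
\[
x_t=h\one_{A_t},\qquad\text{and hence}\qquad u_T=H\one_U .
\]

Suppose this has been arranged before time $t$, so that $\phi_t$ is determined. Let $p_t$ be the subgradient of $\phi_t$ at $u_{t-1}+h\one_{A_t}$ with least Euclidean norm. Define
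\[
v_t(x)=\sum_{d\in A_t}\Big(p_{t,d}\,\psi(x_d)+\frac{\chi(x_d)}{TD}\Big),
\]
where
\[
\psi(y)=\frac y2+h\log\Big(1+\frac yh\Big),\qquad \chi(y)=1-\max\Big\{1-\frac yh,\,0\Big\}^2 .
\]
This $v_t$ satisfies Assumption \ref{as:main}. The function $\psi$ is strictly concave, with $\psi'(h)=1$ and $y/2\le\psi(y)\le3y/2$. The function $\chi$ attains its maximum $1$ exactly on $[h,\infty)$. Finally, put $q_{t,c}=p_t^\top\one_{A_{t,c}}\ge0$.

Each customer would buy far more than $h$ at about half the price. The next lemma lets the offline solution exploit this on selected blocks.

\begin{lemma}\label{lem:force}
On this instance Algorithm 1 allocates $x_t=h\one_{A_t}$. Let $\mu_{t,c}\in[0,3b]$ be random weights with $\E\sum_{t,c}\mu_{t,c}q_{t,c}\ge\E\sum_{t,c}q_{t,c}$, and let $Y=\frac1K\sum_{t,c}\mu_{t,c}\one_{A_{t,c}}$. Then
\[
\alpha^{1/\tau'}\,\tn{Y}\ge\frac{(ML)^{1/s}}{48\ell}.
\]
\end{lemma}
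\begin{proof}
Let $\bar x=h\one_{A_t}$. The subgradient inequality gives
\[
v_t(x)-\phi_t(u_{t-1}+x)\le v_t(x)-p_t^\top(x-\bar x)-\phi_t(u_{t-1}+\bar x),
\]
with equality at $\bar x$. The right side is separable and is maximized at $\bar x$. So every maximizer $x$ of the left side also maximizes the right side. This forces $x\ge\bar x$, with $x_d=h$ whenever $d\in A_t$ and $p_{t,d}>0$. Thus $v_t(x)=v_t(\bar x)$, and $\bar x$ is the only maximizer that is free of waste.

Let $R=h\,\E\sum_{t,c}q_{t,c}$. It is finite because the probability space is finite. The bounds on $\psi$ and $\chi$ give
\[
\E[\ALG]\le\tfrac32R+1-H^\tau\tn{\one_U}^\tau .
\]
The allocations $y_t=3\alpha h\sum_c\mu_{t,c}\one_{A_{t,c}}$ lie in $[0,1]^D$ and sum to $3\alpha HY$. Hence
\[
\E[P^\star]\ge\tfrac32\alpha R-(3\alpha H)^\tau\tn{Y}^\tau .
\]
The design is deterministic, so each outcome of the random variables gives a fixed sequence to which the guarantee applies. Averaging the guarantee cancels $R$ and leaves
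\[
H^\tau\tn{\one_U}^\tau\le3^\tau\alpha^{\tau-1}H^\tau\tn{Y}^\tau+\beta+1 .
\]
By \eqref{eq:H}, this implies $\tn{\one_U}\le6\alpha^{1/\tau'}\tn{Y}$. Now apply Lemma \ref{lem:expensive}.
\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}\label{thm:memoryless}
For all $\tau>1$ and $\epsilon>0$ there are constants $c_0,C_0>0$ such that the following hold.
\begin{enumerate}
\item For every $D$ there is a supplier cost of degree $\tau$ on $D$ resources, each carried by at most two suppliers, for which every $(\alpha,\beta)$-competitive memoryless design has $\alpha\ge c_0D^{\tau'/4-\epsilon}$.
\item For every $n$ there is a supplier cost of degree $\tau$ with $n$ suppliers for which every $(\alpha,\beta)$-competitive memoryless design has $\alpha\ge c_0n^{\tau'-\epsilon}$. For this cost, some fixed surrogate is $(C_0n^{\tau'},0)$-competitive.
\end{enumerate}
All of these costs admit a deterministic $(C_0,0)$-competitive algorithm.
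\end{theorem}
\begin{proof}
Take $M=1$. For fixed $t$, the view of its phase determines $u_{t-1}$ and $u_t$. For a memoryless design it therefore determines $\phi_t$, $p_t$ and $q_{t,c}$. Set $\mu_{t,c}=b$ if block $c$ is marked in that phase, and $\mu_{t,c}=0$ otherwise. Lemma \ref{lem:hidden} gives $\E[\mu_{t,c}q_{t,c}]=\E[q_{t,c}]$. Here $Y=b\one_W$, so Lemma \ref{lem:force} and \eqref{eq:W} give
\begin{equation}\label{eq:exponent}
\alpha^{1/\tau'}\ge\frac{L^{1/s}}{48\ell^2b\,\omega}=\Omega_\ell\Big(L^{\frac1s-\frac1\ell-\frac{\ell-1}r}\Big).
\end{equation}

For part 1, take $\ell=2$, so that $D=16L^2$. The exponent in \eqref{eq:exponent} tends to $1/2$ as $s\to1$ and $r\to\infty$. For part 2, we have $n=2\ell^2L$. The exponent is arbitrarily close to $1$ if we first take $\ell$ large, and then $s$ near $1$ and $r$ large. In both cases $\ell$, $s$ and $r$ depend only on $\tau$ and $\epsilon$, and Lemma \ref{lem:easy} gives the upper bounds.

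For a general value of $D$ or $n$, use the largest $b$ that fits and add resources that are never requested, each with its own supplier. The argument is unchanged and loses only a constant factor. If no $b\ge2$ fits, the claim follows from $\alpha\ge1$ once $c_0$ is small enough.
\end{proof}

An $N$-parameter design can learn something about the marks, so Lemma \ref{lem:hidden} no longer controls its expected prices. We show that it can use this knowledge in only a small fraction of the blocks at a time.

\begin{theorem}\label{thm:parameters}
For all $\tau>1$ and $\epsilon>0$ there are constants $c_0,C_0>0$ with the following property. For all $D\ge N\ge1$ there is a supplier cost of degree $\tau$ on $D$ resources that admits a deterministic $(C_0,0)$-competitive algorithm, and for which every $(\alpha,\beta)$-competitive $N$-parameter design has
\[
\alpha\ge c_0\,(D/N)^{\tau'/6-\epsilon}.
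\]
\end{theorem}
\begin{proof}
Take $\ell=2$ and $M=b^2N$, so that $L=b^2$ and $D=16Nb^6$. Other values of $D$ are handled by padding, as above.

Fix $t$. A \emph{level set} is a set $\{c:q_{t,c}>\gamma\}$ with $\gamma\ge0$. Level sets are nested and contain only active blocks. Call a set $S$ of blocks \emph{deficient} if fewer than $|S|/(2b)$ of its blocks are marked. Let $C_t$ be the largest deficient level set, or $\emptyset$ if there is none. Define
\[
\mu_{t,c}=2b\cdot1\{c\text{ is marked}\}+1\{c\in C_t\}\ \le\ 3b .
\]
Every level set $S$ satisfies $|S|\le\sum_{c\in S}\mu_{t,c}$, because it is either not deficient or contained in $C_t$. Integrating over $\gamma$ gives $\sum_cq_{t,c}\le\sum_c\mu_{t,c}q_{t,c}$. So Lemma \ref{lem:force} applies, and it remains to bound $\tn{Y}$.

Condition on the view of the phase containing $t$. This fixes $u_{t-1}$, $u_t$, the sets $A_{t,c}$, and the linear spaces available to the design. The entries of $u_t$ on $A_t$ are positive, so $q_{t,c}=\sum_{d\in A_{t,c}}\partial_d\phi_t(u_t)$. This is linear in $\phi_t$. Thus the vectors $(q_{t,c}-\gamma)_{c\in[M]}$ lie in a fixed union of at most $2^N$ subspaces of dimension at most $N+1$. By (F1), every level set belongs to a fixed family of at most
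\[
2^N\Big(\frac{eM}{N+1}\Big)^{N+1}\le2^N(eb^2)^{2N}\le(4b^2)^{2N}
\]
sets of active blocks.

Put $\kappa=8(2+\tau)bN\log(4b^2)$. By Lemma \ref{lem:hidden} and (F2), a fixed set of at least $\kappa$ active blocks is deficient with probability at most $e^{-\kappa/(8b)}$. A union bound gives
\[
\Pr\big[|C_t|\ge\kappa\big]\le(4b^2)^{-\tau N}\le b^{-2\tau}.
\]
Since $|C_t|\le M$ and $b^{-2}M^{1/s}\le N^{1/s}\le\kappa^{1/s}$, it follows that
\[
\big(\E|C_t|^{\tau/s}\big)^{1/\tau}\le\kappa^{1/s}+b^{-2}M^{1/s}\le2\kappa^{1/s}.
\]

Now $Y=2b\one_W+\frac1K\sum_t\sum_{c\in C_t}\one_{A_{t,c}}$, where $T/K=2b^2$ and each $A_{t,c}$ lies in one catalog. By \eqref{eq:cover}, \eqref{eq:W} and Minkowski's inequality,
\[
\tn{Y}\le4\omega\big(bM^{1/s}+b^2\kappa^{1/s}\big)=O_\tau\big(M^{1/s}\,b^{\,2-1/s+2/r}\log b\big).
\]
Lemma \ref{lem:force} then yields
\[
\alpha^{1/\tau'}=\Omega_\tau\big(b^{\,3/s-2-2/r}/\log b\big).
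\]
The exponent tends to $1$ as $s\to1$ and $r\to\infty$, and $b=\Theta((D/N)^{1/6})$. The upper bound is again Lemma \ref{lem:easy}.
\end{proof}

\section{Designing the Surrogate Function}\label{sec:design}

We now return to an arbitrary cost satisfying Assumption \ref{as:main}. Suppose that some randomized online algorithm is $(\alpha,\beta)$-competitive for it. Our surrogate $\Phi(u,m)$ is the least amount of money with which a seller who has already allocated $u$ can stay competitive, when the benchmark may also sell unlimited quantities at prices $m$.

A \emph{policy} $\pi$ assigns a point of $[0,1]^D$ to each non-empty finite sequence of payment functions. The policies form a convex set, which is compact in the product topology. For a finite and possibly empty sequence $\vv=(v_1,\dots,v_T)$, write $\pi_t=\pi(v_1,\dots,v_t)$ and define
\begin{align*}
\ALG(\pi,u;\vv)&=\sum_tv_t(\pi_t)-f\Big(u+\sum_t\pi_t\Big),\\
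P(m;\vv)&=\sup_{y_0\ge0,\ y_1,\dots,y_T\in[0,1]^D}\ m^\top y_0+\sum_{t\ge1}v_t(y_t)-f\Big(\sum_{t\ge0}y_t\Big).
\end{align*}
The first expression is continuous in $\pi$. For $u,m\ge0$, set
\begin{equation}\label{eq:Phi}
\Phi(u,m)=\min_\pi\ \sup_{\vv}\ \Big[\frac{P(m;\vv)}{\alpha}-\ALG(\pi,u;\vv)\Big]\in[0,\infty].
\end{equation}
The minimum is attained because the supremum is lower semicontinuous in $\pi$.

\begin{lemma}\label{lem:basic}
The function $\Phi$ is jointly convex and increasing. It satisfies $\Phi(u,m)\ge f(u)+f^*(m)/\alpha$ and $\Phi(0,0)\le\beta$.
\end{lemma}
\begin{proof}
The bracket in \eqref{eq:Phi} is jointly convex in $(\pi,u,m)$ and increasing in $(u,m)$. Both properties survive the supremum over $\vv$ and the minimum over $\pi$. The empty sequence gives the lower bound.

Since $f$ is increasing, $P(0;\vv)$ equals $P^\star$. Let $\Pi_T$ be the set of policies with $\ALG(\pi,0;\vv)\ge P(0;\vv)/\alpha-\beta$ for all $\vv$ of length at most $T$. Consider the expected allocations of the given algorithm when it is told the horizon $T$. By Jensen's inequality they meet this bound on sequences of length $T$. Padding with zero payment functions shows that they also meet it on shorter sequences. The sets $\Pi_T$ are thus non-empty, closed and nested. A policy in their intersection shows that $\Phi(0,0)\le\beta$.
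\end{proof}

The next lemma is the main step. An optimal policy cannot earn anything by selling below its own marginal prices. It must therefore already be protected against unlimited demand at those prices.

\begin{lemma}\label{lem:record}
If $\Phi(u,m)<\infty$, then $\Phi(\cdot,m)$ is finite on $\R_+^D$, and
\[
\Phi(u,m\vee\lambda)=\Phi(u,m)\qquad\text{for every }\lambda\in\partial_u\Phi(u,m).
\]
\end{lemma}
\begin{proof}
Let $\pi$ attain $\Phi_0=\Phi(u,m)$. Present it with a sequence $\ww$, on which it allocates $y$ in total and collects $R$. Let $\pi'$ be its continuation after $\ww$. For every $\vv$, the concatenation $\ww\vv$ gives
\begin{equation}\label{eq:cont}
P(m;\ww\vv)/\alpha-\ALG(\pi',u+y;\vv)\le\Phi_0+R .
\end{equation}
Since $P(m;\ww\vv)\ge P(m;\vv)$, this implies
\begin{equation}\label{eq:step}
\Phi(u+y,m)\le\Phi_0+R .
\end{equation}

To prove finiteness, let $\ww$ be a single customer with payment function $x\mapsto\nu x_d$, and let $e_d$ be the $d$-th unit vector. With $\vv$ empty, \eqref{eq:cont} gives $(\nu-f(e_d))/\alpha\le\Phi_0+\nu y_d$. For large $\nu$ this forces $y_d\ge1/(2\alpha)$. By \eqref{eq:step} and monotonicity, $\Phi(u+e_d/(2\alpha),m)<\infty$. Repeating this in all coordinates and using monotonicity shows that $\Phi(\cdot,m)$ is finite.

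Now take $\lambda\in\partial_u\Phi(u,m)$, so that $\lambda\ge0$. Let $\ww_K$ consist of $K$ customers with payment function $x\mapsto(1-1/K)\lambda^\top x$. The subgradient inequality and \eqref{eq:step} give
\[
\Phi_0+\lambda^\top y\le\Phi(u+y,m)\le\Phi_0+(1-1/K)\lambda^\top y .
\]
Hence $\lambda^\top y=0$ and $R=0$. As $f$ is increasing, \eqref{eq:cont} shows that some policy $\pi'$ satisfies
\begin{equation}\label{eq:K}
P(m;\ww_K\vv)/\alpha-\ALG(\pi',u;\vv)\le\Phi_0\qquad\text{for all }\vv .
\end{equation}

The quantity $P(m;\ww_K\vv)$ increases with $K$. So the sets of policies satisfying \eqref{eq:K} are non-empty, closed and nested, and one policy satisfies \eqref{eq:K} for every $K$. Moreover,
\[
\lim_{K\to\infty}P(m;\ww_K\vv)\ge P(m\vee\lambda;\vv).
\]
Indeed, for any fixed $y_0$ and large $K$, the coordinates of $y_0$ with $\lambda_d>m_d$ can be shared equally among the $K$ new customers. Therefore $\Phi(u,m\vee\lambda)\le\Phi_0$. The reverse inequality is monotonicity.
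\end{proof}

\begin{theorem}\label{thm:universal}
Let $f$ satisfy Assumption \ref{as:main}, and suppose that some randomized online algorithm is $(\alpha,\beta)$-competitive for $f$. Run Algorithm 1 with
\[
\phi_t=\Phi(\cdot,m_{t-1}),\qquad m_0=0,\qquad m_t=m_{t-1}\vee\lambda_t .
\]
This deterministic algorithm is well defined and $(\alpha,\beta)$-competitive. It does not need to know $T$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}, $\Phi(u_0,m_0)\le\beta$. Suppose that $\Phi(u_{t-1},m_{t-1})$ is finite. Then $\phi_t$ is finite, convex and increasing, so step $t$ is well defined. Furthermore,
\[
\Phi(u_t,m_t)\overset{\text{(a)}}{=}\Phi(u_t,m_{t-1})\overset{\text{(b)}}{\le}\Phi(u_{t-1},m_{t-1})+\lambda_t^\top x_t .
\]
Step (a) is Lemma \ref{lem:record}, and (b) holds because $\lambda_t\in\partial\phi_t(u_t)$. Summing over $t$ and using Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:certificate}
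f(u_T)+f^*(m_T)/\alpha\le\Phi(u_T,m_T)\le\beta+\sum_t\lambda_t^\top x_t .
\end{equation}
Lemma \ref{lem:duality} with $m=m_T$ completes the proof.
\end{proof}

\paragraph{Comparison to \cite{RSRF} and \cite{HK}.}
Take $\beta=0$ and $f_s=\Phi(\cdot,0)$. Lemmas \ref{lem:basic} and \ref{lem:record} give $f_s(0)=0$ and
\[
f^*(\lambda)\le\alpha\big(f_s(u)-f(u)\big)\qquad\text{for all }\lambda\in\partial f_s(u).
\]
Thus the design inequality \eqref{eq:design}, read with subgradients, has a solution whenever any algorithm is $(\alpha,0)$-competitive. When $D=1$, the highest past price is itself a subgradient of $f_s$ at $u_T$, so Lemma \ref{lem:duality} applies to the fixed surrogate $f_s$. This recovers the optimality of pricing functions from \cite{HK}. In higher dimensions prices can fall, and Theorem \ref{thm:memoryless} shows that solving \eqref{eq:design} is then not sufficient.

\section{Posted Pricing Mechanisms}\label{sec:posted}

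Algorithm 1 can be run without learning $v_t$. The seller posts the tariff $x\mapsto\phi_t(u_{t-1}+x)-\phi_t(u_{t-1})$ and lets the customer choose. The objective in \eqref{eq:P} is then read as welfare. The derivation of \eqref{eq:certificate} does not depend on how $x_t$ was chosen, and this lets us replace the tariff by item prices.

\begin{quote}
\textbf{Algorithm 2 (posted record prices).} Set $u_0=m_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Post $m_{t-1}$. The customer takes $x_t\in\argmax_{x\in[0,1]^D}\,v_t(x)-m_{t-1}^\top x$.
\item Set $u_t=u_{t-1}+x_t$ and pick any $\lambda_t\in\partial_u\Phi(u_t,m_{t-1})$.
\item Set $m_t=m_{t-1}\vee\lambda_t$.
\end{enumerate}
\end{quote}
This algorithm observes only the purchased bundles.

\begin{theorem}\label{thm:posted}
Under the hypotheses of Theorem \ref{thm:universal}, Algorithm 2 satisfies
\[
\ALG\ge\Big(\frac1\alpha-\eta\Big)P^\star-\beta-\eta f(\one/\eta)\qquad\text{for every }\eta\in(0,1/\alpha).
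\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:certificate} holds as before, so $f^*(m_T)$ is finite. Since $\lambda_t\le m_t$ and $x_t\le\one$,
\[
\sum_t\lambda_t^\top x_t-\sum_tm_{t-1}^\top x_t\le\sum_t(m_t-m_{t-1})^\top\one=m_T^\top\one\le\eta f^*(m_T)+\eta f(\one/\eta).
\]
Insert this into \eqref{eq:certificate} and apply Lemma \ref{lem:duality} to the posted prices $m_{t-1}\le m_T$.
\end{proof}

Let $\alpha^\star(f)$ be the infimum of all $\alpha$ for which some online algorithm is $(\alpha,\beta)$-competitive with some finite $\beta$. Let $\alpha_N(f)$ be the same infimum over $N$-parameter designs.

\begin{corollary}
Every cost on $D$ resources satisfying Assumption \ref{as:main} has $\alpha_D(f)=\alpha^\star(f)$. Conversely, for every $C\ge1$ there is $\delta>0$ such that, whenever $1\le N\le\delta D$, some supplier cost on $D$ resources has $\alpha_N(f)>C\alpha^\star(f)$.
\end{corollary}
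\begin{proof}
Algorithm 2, with ties broken free of waste, is the $D$-parameter design $\phi_t(u)=m_{t-1}^\top u$. So the first claim follows from Theorem \ref{thm:posted}. The second is Theorem \ref{thm:parameters} with $\tau=2$ and $\epsilon=1/6$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Procurement costs.}
Blum et al.\ \cite{BGMS} introduced the separable problem, and Huang and Kim \cite{HK} characterized its optimal ratio. Tan et al.\ \cite{TSL} added supply constraints. Sang, Sun and Tan \cite{SST26} describe the whole family of optimal pricing functions for separable costs of bounded elasticity. The mechanisms in these works price each resource by the amount sold. Non-separable costs with increasing gradient are treated in \cite{CHK,ABC,RSRF}, and our notion of a design generalizes the framework of \cite{RSRF}.

\paragraph{Objectives without increasing gradient.}
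Nagarajan and Shen \cite{NS} solved online covering for sums of $\ell_q$ norms, and Lemma \ref{lem:easy} is in the same spirit. Kesselheim, Molinaro and Singla \cite{KMS} approximate norms by ones whose powers have increasing gradient, and they show that some norms have no good approximation of this kind. That result limits a sufficient condition for analyzing greedy. Theorem \ref{thm:memoryless} limits the performance of greedy itself, for every convex increasing surrogate.

\paragraph{Cost sharing.}
Immorlica, Mahdian and Mirrokni \cite{IMM} used symmetric random instances to prove lower bounds on cross-monotonic cost shares for vertex cover and set cover. That idea is the closest precedent for Lemma \ref{lem:hidden}. Our prices need not be monotone, so the construction has to erase the order of sales as it proceeds.

\paragraph{Universality and minimax methods.}
Srebro, Sridharan and Tewari \cite{SST11} showed that mirror descent with a suitable regularizer has nearly optimal regret for broad classes of problems. Our question is the analogous one for competitive ratios. Foster, Rakhlin and Sridharan \cite{FRS} derive online learning algorithms from minimax value functions of sufficient statistics. The function $\Phi$ follows this general idea, and a running maximum is a classical state variable in Burkholder's method. Kesselheim et al.\ \cite{KMPS} use minimax and compactness to prove that competitive algorithms exist, through maximal inequalities for posterior martingales.

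\section{Conclusion \& Future Directions}

For general convex increasing costs, a surrogate based on the cumulative allocation can be polynomially worse than the best online algorithm. A surrogate that also depends on the highest past prices is exactly as good as any online algorithm.

Several questions remain. Our hard costs do not have increasing gradient, so we do not decide whether a fixed surrogate is exactly optimal for every cost that does. The lower bounds do not cover randomized choices of surrogate against an oblivious adversary. The exponent in the number of suppliers is tight, but we do not know the right exponent in $D$. Finally, it would be useful to identify costs for which a function with the properties in Lemmas \ref{lem:basic} and \ref{lem:record} can be computed efficiently.

\appendix
\section{Proof of Lemma \ref{lem:easy}}\label{app:easy}

The algorithm stores the amount $z_{jd}\ge0$ of each resource $d\in S_j$ bought from supplier $j$. Let $G(z)=(\sum_j\|z_j\|_r^s)^{\tau/s}$ and $z^0=0$. At time $t$, choose $\delta^t$ to maximize
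\[
v_t\Big(\sum_j\delta_j\Big)-\tau G(z^{t-1}+\delta)\quad\text{over }\delta\ge0\text{ with }\operatorname{supp}\delta_j\subseteq S_j\text{ and }\sum_j\delta_j\le\one .
\]
Allocate $x_t=\sum_j\delta^t_j$ and set $z^t=z^{t-1}+\delta^t$.

The function $G$ is convex and differentiable, with
\[
\partial_{jd}G(z)=\tau\,G(z)^{1-s/\tau}\,\|z_j\|_r^{s-r}z_{jd}^{r-1},
\]
which is read as $0$ when $z_j=0$. Put $\lambda_{t,d}=\tau\min_{j:\,d\in S_j}\partial_{jd}G(z^t)$. The increment $\delta^t$ remains optimal when $G$ is replaced by its linearization at $z^t$. It therefore uses only suppliers that attain these minima, and \eqref{eq:demand} holds. By convexity,
\[
\lambda_t^\top x_t=\tau\langle\nabla G(z^t),\delta^t\rangle\ge\tau\big(G(z^t)-G(z^{t-1})\big).
\]
Let $Z=G(z^T)^{1/\tau}$. Since $f(u_T)\le Z^\tau$, summing over $t$ gives
\begin{equation}\label{eq:revenue}
\sum_t\lambda_t^\top x_t-f(u_T)\ge(\tau-1)Z^\tau .
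\end{equation}

We next bound $m=\bigvee_t\lambda_t$. Fix a supplier $j$ and put
\[
w_{jd}=\max_t\|z^t_j\|_r^{s-r}(z^t_{jd})^{r-1},\qquad Q_t=\|z_j^t\|_r^r,\qquad\theta=\frac{r-s}{r-1}\in[0,1).
\]
Terms with $Q_t=0$ are read as $0$. Because $Q_t$ and $z^t_{jd}$ increase with $t$,
\[
w_{jd}^{r'}=\max_tQ_t^{-\theta}(z^t_{jd})^r\le\sum_tQ_t^{-\theta}\big((z^t_{jd})^r-(z^{t-1}_{jd})^r\big).
\]
Summing over $d$ and comparing with an integral gives
\[
\|w_j\|_{r'}^{r'}\le\sum_tQ_t^{-\theta}(Q_t-Q_{t-1})\le\frac{Q_T^{1-\theta}}{1-\theta}.
\]
Thus $\|w_j\|_{r'}\le\rho\|z_j^T\|_r^{s-1}$, where $\rho=\big(\frac{r-1}{s-1}\big)^{1/r'}$.

As $s\le\tau$, every $d\in S_j$ satisfies $m_d\le\tau^2Z^{\tau-s}w_{jd}$. By \eqref{eq:dualnorm},
\[
\|m\|_*\le\tau^2\rho Z^{\tau-1},\qquad f^*(m)\le(\tau\rho)^{\tau'}(\tau-1)Z^\tau=\alpha_0(\tau-1)Z^\tau .
\]
Together with \eqref{eq:revenue} and Lemma \ref{lem:duality}, this proves the first claim.

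For the second claim, let $g(u)=n^{\tau/s}\|u\|_r^\tau$. The triangle and H\"older inequalities give $\|u\|_r\le n^{1-1/s}\|u\|$. Assigning each resource to one supplier gives $\|u\|\le n^{1/s}\|u\|_r$. Hence $g(u/n)\le f(u)\le g(u)$, and so $f^*\le n^{\tau'}g^*$.

Up to a constant multiple, $g$ is a supplier cost with a single supplier. The calculation above therefore applies to Algorithm 1 with the surrogate $\tau g$, and it gives
\[
\sum_t\lambda_t^\top x_t-f(u_T)\ge\sum_t\lambda_t^\top x_t-g(u_T)\ge\frac{g^*(m)}{\alpha_0}\ge\frac{f^*(m)}{\alpha_0n^{\tau'}} .
\]
Lemma \ref{lem:duality} finishes the proof. \qed

\end{document}
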